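# Sharp evaluation complexity of a derivative-free quadratic regularization method with unknown Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract** The derivative-free quadratic regularization method of Grapiglia ties its forward-difference stepsize to an adaptive regularization parameter. Its known complexity bounds are quadratic in the Lipschitz constant $L$ of the gradient: they exceed the bounds available for known $L$ by the factor $\rho=L/\sigma_{\min}$, where $\sigma_{\min}$ is the smallest regularization parameter allowed. This paper determines how much of that factor is real. Matching upper and lower bounds are proved for the variant with linear models and exact steps started at $\sigma_{\min}$, for large $\rho$, small tolerance and dimension $n\ge5$. For nonconvex functions the factor disappears. For convex functions it becomes $\log\rho$ in terms of the radius of the initial sublevel set (attained when $n\ge\log\rho$), but it equals $\rho$ in terms of the initial distance and optimality gap. For strongly convex functions with large condition number $\kappa$, it becomes an additive term of order $\kappa\rho$ iterations, which no fixed linear difference formula avoids. A random choice between forward and backward differences, made once per iteration, removes $\rho$ from the sublevel-set and strongly convex iteration bounds in expectation.

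**Keywords** Derivative-free optimization · Finite differences · Worst-case complexity · Lower bounds

## 1 Introduction

A finite-difference method for minimizing $f:\mathbb R^n\to\mathbb R$ has to select both the length of its steps and the stepsize of its differences. Good values of both depend on the Lipschitz constant $L$ of $\nabla f$, which is rarely known for a black-box function. The method DFQRM of Grapiglia [6], a successor of [5], controls them with a single regularization parameter $\sigma\ge\sigma_{\min}$. It uses forward differences with stepsize

$$h=\frac{2\epsilon}{5\sigma\sqrt n},$$

and it doubles $\sigma$ until the approximate gradient and the decrease in $f$ are both large enough. A point with $\|\nabla f(x)\|\le\epsilon$ is reached within $\mathcal O(n\epsilon^{-2})$, $\mathcal O(n\epsilon^{-1})$ and $\mathcal O(n\log\epsilon^{-1})$ evaluations for nonconvex, convex and strongly convex functions, respectively. As noted in [6, Remark 3], the constant behind these bounds is of order $L^2$, and it drops to order $L$ if one can set $\sigma_{\min}=L$. The apparent price of not knowing $L$ is therefore the factor

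$$\rho=L/\sigma_{\min}.$$

This factor can be large. The experiments in [6] use $\sigma_{\min}=10^{-2}$.

The present paper determines the true price. The table below gives numbers of iterations. The numbers of evaluations are larger by a factor of order $n$. Here $\Delta$ is the initial optimality gap, $D_0$ is the radius of the initial sublevel set about a minimizer $x^*$, $R_0^2=\|x_0-x^*\|^2+8\Delta/\sigma_{\min}$, and $\kappa$ is the condition number.

| Problem class | Bound in [6] | Worst case |
|---|---|---|
| bounded below | $\rho L\Delta\epsilon^{-2}$ | $\Theta(L\Delta\epsilon^{-2})$ |
| convex, given $D_0$ | $\rho LD_0\epsilon^{-1}$ | $\Theta(LD_0\epsilon^{-1}\log\rho)$ |
| convex, given $R_0$ | none | $\Theta(\rho LR_0\epsilon^{-1})$ |
| strongly convex | $\rho\kappa\log\epsilon^{-1}$ | $\Theta\big(\kappa\rho+\kappa\log(\Vert\nabla f(x_0)\Vert/\epsilon)\big)$ |

The upper bounds hold for all uniformly bounded model matrices and inexact steps allowed in [6], except in the third row, which needs linear models and exact steps. The lower bounds are for linear models, exact steps and initial parameter $\sigma_{\min}$. They assume that $\rho$ and $\kappa$ are large, $\epsilon$ is small and $n\ge5$, with $n\ge\log\rho$ in the second row.

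The first row is elementary. The other three show that under convexity the dependence on $L$ really is superlinear. The cause is that a gradient of norm proportional to $\rho\epsilon$ can be hidden from the differences while the method keeps accepting its steps. In the strongly convex case this is proved for every linear difference formula, including central differences and simplex gradients on a fixed stencil. For instance, if $\sigma_{\min}$ equals the strong convexity parameter, the method can need order $\kappa^2$ iterations. On the other hand, one coin toss per iteration removes $\rho$ from the second and fourth rows in expectation, with no additional evaluations per trial.

Other adaptive rules for the difference stepsize are studied in [9–11]. The trust-region method of Davar and Grapiglia [2] uses an estimate $\sigma$ of $L$, and its guarantees concern the tolerance $(L/\sigma)\epsilon$. This corresponds to $\rho\epsilon$ here, and the losses in the table all arise below that level. Lower bounds in derivative-free optimization have addressed the dimension dependence of direct search [3] and the oracle complexity of convex problems [4, 8]. The lower bounds given here concern specific methods rather than all algorithms. They appear to be the first sharp ones for the cost of adapting finite differences to an unknown $L$.

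### 1.1 Contents

Section 2 recalls the method and estimates its progress per iteration. Upper bounds are proved in Sect. 3 and matching examples are constructed in Sect. 4. The randomized variant is analyzed in Sect. 5.

### 1.2 Notation

Norms and inner products are Euclidean, $e_j$ is the $j$th coordinate vector, and $[x]_j=\langle x,e_j\rangle$. Logarithms are natural unless a base is shown, $t_+=\max\{t,0\}$, and $\log_+t=(\log t)_+$. For $h\ne0$, the vector $\nabla_hf(x)$ has entries $(f(x+he_j)-f(x))/h$.

## 2 Problem formulation and auxiliary results

The following assumptions on the problem $\min_{x\in\mathbb R^n}f(x)$ and on the model matrices $B_k$ are numbered as in [6].

**A1** $\nabla f$ is Lipschitz continuous with constant $L$.

**A2** $f^*:=\inf f$ is finite.

**A3** $\|B_k\|\le M$ for all $k$.

**A4** $f$ is convex and $\{x:f(x)\le f(x_0)\}$ is compact. The largest distance from a point of this set to a fixed minimizer $x^*$ is denoted by $D_0$.

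**A5** $f$ is $\mu$-strongly convex. In this case $\kappa:=L/\mu$.

Since $L$ may be increased, it is assumed throughout that $L\ge\max\{\sigma_0,M\}$. In particular $\rho\ge1$.

**Algorithm 1** (DFQRM [6])

**Step 0.** Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $\epsilon>0$ and $\theta\in[0,1)$. Set $k:=0$.

**Step 1.** Choose a symmetric matrix $B_k\succeq0$. Perform the following *trial* for $\sigma=\sigma_k,2\sigma_k,4\sigma_k,\dots$ until one is accepted.

**Step 1.1.** Compute $g=\nabla_hf(x_k)$ with $h=2\epsilon/(5\sigma\sqrt n)$. Reject the trial if $\|g\|<4\epsilon/5$.

**Step 1.2.** For $m(y)=\langle g,y-x_k\rangle+\frac12\langle(B_k+\sigma I)(y-x_k),y-x_k\rangle$, find $x^+$ with

$$m(x^+)\le0,\qquad\|\nabla m(x^+)\|\le\theta\sigma\|x^+-x_k\|.\tag{1}$$

**Step 1.3.** Accept the trial if

$$f(x_k)-f(x^+)\ge\frac{(1-\theta)\sigma}{8}\|x^+-x_k\|^2.\tag{2}$$

**Step 2.** Let $s_k$, $g_k$ and $x_{k+1}$ be the accepted $\sigma$, $g$ and $x^+$. Set $\sigma_{k+1}=\max\{s_k/2,\sigma_{\min}\}$, increase $k$ and return to Step 1.

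Let $T(\epsilon)$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$, and let $FE(\epsilon)$ be the number of evaluations made before iteration $T(\epsilon)$. Put $\delta_k=f(x_k)-f^*$ and

$$S=\frac{20L}{1-\theta},\qquad\gamma=\frac{1-\theta}{8(1+\theta+M/\sigma_{\min})^2},\qquad K=\frac{2S}{\gamma}.$$

The constant $K$ is linear in $L$. It equals $320L$ when $M=\theta=0$.

The first lemma collects facts that are essentially contained in [6].

**Lemma 1** *Suppose that A1–A3 hold. For every $k<T(\epsilon)$, Step 1 terminates and*

$$s_k\le S,\qquad\|g_k-\nabla f(x_k)\|\le\frac{L\epsilon}{5s_k},\qquad\delta_k-\delta_{k+1}\ge\frac{\gamma\|g_k\|^2}{s_k}.\tag{3}$$

*Moreover,*

$$nT(\epsilon)\le FE(\epsilon)\le1+(n+1)\big[2T(\epsilon)+\log_2(S/\sigma_0)\big].\tag{4}$$

*The same holds if $h$ is replaced by $-h$ in some iterations.*

*Proof* By A1, every trial satisfies $\|g-\nabla f(x_k)\|\le\sqrt nL|h|/2=L\epsilon/(5\sigma)$. Lemma 1 of [6] states that (1) implies (2) whenever $\|\nabla f(x_k)\|>\epsilon$, $\|g-\nabla f(x_k)\|\le\epsilon/5$ and $\sigma\ge2(2L+3\|B_k\|)/(1-\theta)$. Hence every trial with $\sigma\ge S/2$ is accepted. Since $\sigma_0\le S$ and $\sigma_{k+1}\le s_k$, induction gives $s_k\le S$.

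By (1), $\|g_k\|\le[(1+\theta)s_k+M]\|x_{k+1}-x_k\|$. Together with (2), this gives the last inequality in (3). Finally, a trial costs $n$ or $n+1$ evaluations, and iteration $k$ makes at most $2+\log_2(\sigma_{k+1}/\sigma_k)$ trials. Summing gives (4). □

The improvement over [6] comes from treating gradients above and below $\rho\epsilon$ separately. Define the nondecreasing function

$$\varphi(u)=\begin{cases}\epsilon u,&0\le u<\rho\epsilon,\\u^2,&u\ge\rho\epsilon.\end{cases}$$

**Lemma 2** *Suppose that A1–A3 hold. Then $\delta_k-\delta_{k+1}\ge\varphi(\|\nabla f(x_k)\|)/K$ for all $k<T(\epsilon)$.*

*Proof* By (3) and $\epsilon\le5\|g_k\|/4$,

$$\epsilon\|\nabla f(x_k)\|\le\epsilon\|g_k\|+\frac{L\epsilon^2}{5s_k}\le\Big(\frac{5s_k}{4}+\frac{5L}{16}\Big)\frac{\|g_k\|^2}{s_k}\le K(\delta_k-\delta_{k+1}).$$

If $\|\nabla f(x_k)\|\ge\rho\epsilon$, then (3) gives $\|g_k\|\ge\frac45\|\nabla f(x_k)\|$. In that case $\|\nabla f(x_k)\|^2\le2\|g_k\|^2\le K(\delta_k-\delta_{k+1})$. □

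A standard integral comparison turns such estimates into iteration counts. It is stated for random iterates, with $\mathbb E_k$ denoting expectation conditional on the history before iteration $k$.

**Lemma 3** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that $\delta_{k+1}\le\delta_k$ and $\mathbb E_k[\delta_k-\delta_{k+1}]\ge\omega(\delta_k)/K$ whenever $k<T(\epsilon)$. Then*

$$\mathbb E[T(\epsilon)]\le K\int_0^{\delta_0}\frac{dt}{\omega(t)}.$$

*Proof* For $k<T(\epsilon)$, the integral of $1/\omega$ over $[\delta_{k+1},\delta_k]$ is at least $(\delta_k-\delta_{k+1})/\omega(\delta_k)$, so its conditional mean is at least $1/K$. Sum over $k<T(\epsilon)$ and take expectations. □

## 3 Upper bounds

The following theorem sharpens Theorems 1–3 of [6].

**Theorem 1** *Suppose that A1 and A3 hold. Then Algorithm 1 satisfies*

$$T(\epsilon)\le\begin{cases}K\delta_0\epsilon^{-2},&\text{under A2},\\[2pt](2+\log\rho)KD_0\epsilon^{-1},&\text{under A4},\\[2pt]\dfrac K\mu\Big(\rho+\log_+\dfrac{\|\nabla f(x_0)\|}{\rho\epsilon}\Big),&\text{under A5}.\end{cases}$$

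*Proof* Combine Lemmas 2 and 3. Under A2, take $\omega\equiv\epsilon^2$.

Under A4, convexity gives $\|\nabla f(x_k)\|\ge\delta_k/D_0$. Take $\omega(t)=\varphi(\max\{\epsilon,t/D_0\})$. Then

$$\int_0^\infty\frac{dt}{\omega(t)}=\frac{D_0}{\epsilon}+\int_{\epsilon D_0}^{\rho\epsilon D_0}\frac{D_0\,dt}{\epsilon t}+\int_{\rho\epsilon D_0}^\infty\frac{D_0^2\,dt}{t^2}\le(2+\log\rho)\frac{D_0}\epsilon.$$

Under A5, one has $\|\nabla f(x_k)\|^2\ge2\mu\delta_k$. Take $\omega(t)=\varphi(\sqrt{2\mu t})$. The substitution $u=\sqrt{2\mu t}$ bounds the integral by $\mu^{-1}\int_0^{\|\nabla f(x_0)\|}u\,du/\varphi(u)$, which gives the last case. □

With linear models and exact steps, compactness of the sublevel set can be dropped.

**Theorem 2** *Suppose that A1 holds, $f$ is convex with a minimizer $x^*$, $B_k\equiv0$ and $\theta=0$. Put $R_0^2=\|x_0-x^*\|^2+8\delta_0/\sigma_{\min}$. Then $T(\epsilon)\le2\rho KR_0\epsilon^{-1}$.*

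*Proof* Here $x_{k+1}=x_k-g_k/s_k$. Let $r_k=\|x_k-x^*\|$ and $\Phi_k=r_k^2+8\delta_k/\sigma_{\min}$. For $k<T(\epsilon)$, convexity, (3) and (2) give

$$\langle g_k,x_k-x^*\rangle\ge\delta_k-\frac{\rho\epsilon r_k}{5},\qquad\frac{\|g_k\|^2}{s_k^2}\le\frac{8(\delta_k-\delta_{k+1})}{\sigma_{\min}}.$$

Expanding $r_{k+1}^2$ therefore yields

$$\Phi_{k+1}\le\Phi_k-\frac2{s_k}\Big(\delta_k-\frac{\rho\epsilon r_k}5\Big).$$

As long as $\delta_k\ge\rho\epsilon R_0$, induction shows that $r_k\le R_0$ and $\Phi_{k+1}\le\Phi_k-\rho\epsilon R_0/K$. This lasts for at most $KR_0/(\rho\epsilon)$ iterations. By Lemma 2, each later iteration before $T(\epsilon)$ decreases $f$ by at least $\epsilon^2/K$. So at most $\rho KR_0/\epsilon$ iterations remain. □

## 4 Lower bounds

The *basic variant* of Algorithm 1 is the one with $B_k\equiv0$, $\theta=0$ and $\sigma_0=\sigma_{\min}$. The change of variables

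$$f(x)=\frac{\epsilon^2}{\sigma_{\min}}\,\tilde f\Big(\frac{\sigma_{\min}x}{\epsilon}\Big)\tag{5}$$

maps its runs to its runs. It preserves $T(\epsilon)$, $\rho$, $\kappa$, $L\delta_0/\epsilon^2$, $LD_0/\epsilon$, $LR_0/\epsilon$ and $\|\nabla f(x_0)\|/\epsilon$. The proofs therefore take $\epsilon=\sigma_{\min}=1$ and $L=\rho$. With $\eta=2/(5\sqrt n)$, a trial at $x$ computes $g=\nabla_{\eta/\sigma}f(x)$ and is accepted exactly when

$$\|g\|\ge\frac45\qquad\text{and}\qquad f(x)-f\Big(x-\frac g\sigma\Big)\ge\frac{\|g\|^2}{8\sigma}.\tag{6}$$

For convex $f$, a trial with $\langle\nabla f(x),g\rangle<0$ is rejected. Below, $c$ and $C$ are positive constants that may change between statements. They are absolute unless stated otherwise.

### 4.1 Strongly convex functions

A *linear difference formula* is a rule

$$\mathcal D_hf(x)=\sum_{i=1}^{l}\frac{f(x+hy_i)-f(x)}h\,v_i,\qquad\sum_{i=1}^lv_iy_i^T=I,$$

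with distinct nonzero $y_i\in\mathbb R^n$ and weights $v_i\in\mathbb R^n$. The second condition says that the rule is exact for affine functions. The next theorem shows that every such formula allows a long sequence of successful but unproductive steps.

**Theorem 3** *Fix a linear difference formula in $\mathbb R^n$, $n\ge3$. There are $c,C>0$, depending only on the formula, with the following property. Let $\sigma,h,\epsilon,\mu,L>0$ satisfy $\sigma h\le\epsilon$ and $Lh\ge C\epsilon\max\{1,\mu/\sigma\}$. Then there are $f$ satisfying A1 and A5, and $x_0$ with $\|\nabla f(x_0)\|\le Lh$, such that the points $x_{k+1}=x_k-\mathcal D_hf(x_k)/\sigma$ satisfy*

$$\|\nabla f(x_k)\|>\epsilon,\qquad\|\mathcal D_hf(x_k)\|>\epsilon,\qquad f(x_k)-f(x_{k+1})\ge\frac{\|\mathcal D_hf(x_k)\|^2}{\sigma}\tag{7}$$

*for all $0\le k\le c\,\sigma L^2h^2/(\mu\epsilon^2)$.*

*Proof* Rescale as in (5) so that $\sigma=\epsilon=1$ and $h\le1$. Constants in $\mathcal O(\cdot)$ depend only on the formula. Let $a=1+\max_i\|y_i\|$, and let

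$$G\ge32a^2\max\{1,\mu\}\tag{8}$$

be a parameter to be fixed at the end.

*A function with constant differences.* Choose a unit vector $q$ such that the numbers $\langle q,y_i\rangle$ are distinct and nonzero. Let $P$ be the orthogonal projector onto $V=q^\perp$. Fix a smooth, compactly supported map $Y:\mathbb R\to V$ with $Y(0)=0$ and $Y(\langle q,y_i\rangle)=Py_i$. Put

$$\pi(x)=Px-2hY(\langle q,x\rangle/h).$$

For $x\in V$ one has $\pi(x)=x$ and $\pi(x+hy_i)=x-hPy_i$.

On $V$ define the Huber function $H(v)=\max_{p\in V,\|p\|\le G}\{\langle p,v\rangle-\|p\|^2/(2\mu)\}$. It equals $\mu\|v\|^2/2$ for $\|v\|\le G/\mu$, and its gradient is $\mu$-Lipschitz and bounded by $G$. With $\Lambda=2G\max\|Y''\|/h$, set

$$f_0(x)=\frac\mu2\|x\|^2+H(\pi(x))+\frac\Lambda2\langle q,x\rangle^2.$$

For $\|p\|\le G$, the function $\langle p,\pi(x)\rangle+\frac\Lambda2\langle q,x\rangle^2$ has Hessian $(\Lambda-2\langle p,Y''\rangle/h)qq^T\succeq0$. Taking the maximum over $p$ shows that $f_0$ is $\mu$-strongly convex. The Jacobian of $\pi$ has norm $\mathcal O(1)$ and Lipschitz constant $\mathcal O(1/h)$. Thus $\nabla f_0$ has Lipschitz constant $\mathcal O(\mu+G/h)=\mathcal O(G/h)$.

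Let $\Omega=\{x\in V:\|x\|<G/(2\mu)\}$. By (8), $h\|y_i\|\le a<G/(4\mu)$. For $x\in\Omega$ it follows that $f_0(x)=\mu\|x\|^2$ and

$$f_0(x+hy_i)-f_0(x)=\frac{h^2}2\big(\mu\|y_i\|^2+\mu\|Py_i\|^2+\Lambda\langle q,y_i\rangle^2\big),$$

because the terms linear in $x$ cancel. Hence $\mathcal D_hf_0$ equals a constant vector $b$ on $\Omega$, and $\|b\|=\mathcal O(G)$.

*The trajectory.* Since $\dim V\ge2$, there are orthonormal $u,u'\in V$ with $Pb=-\beta u$ and $\beta\ge0$. Let $t=32a^2/G\le1$. Let $\psi(w)=aw^2$ for $|w|\le1$ and $\psi(w)=2a|w|-a$ otherwise. Define

$$f(x)=f_0(x)+\langle tu-b,x\rangle+\psi(\langle u',x\rangle).$$

At a point $x=zu\pm au'\in\Omega$, all sample points lie on one affine branch of the last term. Therefore

$$f(x)=\mu(z^2+a^2)+(t+\beta)z+\psi(a),\qquad\mathcal D_hf(x)=tu\pm2au'.$$

Start at $x_0=z_0u+au'$ with $z_0=G/(4\mu)$, and put $z_k=z_0-kt$. For $k\le z_0/(2t)=G^2/(256a^2\mu)$ one has $z_k\ge z_0/2$ and $z_{k+1}\ge0$. By induction $x_k=z_ku+(-1)^kau'$, and both $x_k$ and $x_{k+1}$ lie in $\Omega$. Consequently

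$$f(x_k)-f(x_{k+1})=\mu t(z_k+z_{k+1})+(t+\beta)t\ge\frac{Gt}8+t^2=\|\mathcal D_hf(x_k)\|^2.$$

Also $\|\mathcal D_hf(x_k)\|\ge2a>1$ and $\langle\nabla f(x_k),u\rangle\ge2\mu z_k\ge G/4>1$. This proves (7).

Finally, $\nabla f$ has Lipschitz constant $\mathcal O(G/h)$, and $\|\nabla f(x_0)\|=\mathcal O(G)$. Take $G=Lh/C_0$, with $C_0$ large enough that these quantities are at most $L$ and $Lh$. Then (8) holds if $C=32a^2C_0$. □

**Remark 1** Theorem 3 applies to any method that takes these steps and keeps $\sigma$ and $h$ unchanged while the approximate gradient exceeds a fixed threshold and an Armijo test is passed. Algorithm 1 of [9] is of this kind. So is the basic variant of DFQRM with any linear formula in place of $\nabla_h$. For large $\rho$ and $\kappa$, the latter thus needs $c\kappa\rho$ iterations in the worst case, with constants depending on the formula.

For forward differences the constants can be made independent of $n$, and the logarithmic term of Theorem 1 is attained as well.

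**Theorem 4** *Let $n\ge3$, $\min\{\rho,\kappa\}\ge C$ and $U\ge\rho\epsilon$. There are $f$ satisfying A1 and A5, and $x_0$ with $\|\nabla f(x_0)\|\le U$, for which the basic variant has*

$$T(\epsilon)\ge c\,\kappa\big(\rho+\log(U/\epsilon)\big).$$

*Proof* Two examples are used.

*The term $\kappa\rho$.* Let $m=\lfloor n/3\rfloor$, so that $\eta\sqrt m\in[\frac16,\frac14]$. Take $\tilde f$ and $\tilde x_k$ from Theorem 3 for forward differences in $\mathbb R^3$, with $\sigma=\epsilon=1$ and $h=\eta\sqrt m$. Split the first $3m$ coordinates of $x$ into triples $x^{(1)},\dots,x^{(m)}$ and set

$$f(x)=\frac1m\sum_{j=1}^m\tilde f\big(\sqrt m\,x^{(j)}\big)+\frac\mu2\sum_{i>3m}[x]_i^2.$$

This function has the same $L$ and $\mu$. Let $x_k$ have all triples equal to $\tilde x_k/\sqrt m$ and all remaining coordinates equal to $-\eta/2$. Then $\nabla_\eta f(x_k)$ consists of $m$ copies of $\nabla_h\tilde f(\tilde x_k)/\sqrt m$ followed by zeros. By (7), the basic variant follows these points and accepts every trial with $\sigma=1$. Thus $T\ge c\rho^2/\mu=c\kappa\rho$, while $\|\nabla f(x_0)\|\le\rho/4+\mu\le U$.

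*The logarithmic term.* This is the classical zigzag on a quadratic. Let $s$ be a power of two in $(\rho/4,\rho/2]$, let $Q=\operatorname{diag}(\mu,2s-\mu,\mu,\dots,\mu)$, and let $f(x)=\frac12\langle Qx,x\rangle$. Then $\nabla_hf(x)=Q(x+\frac h2\sum_je_j)$. Choose $x_0$ with $\nabla_{\eta/s}f(x_0)=\frac U4(e_1+e_2)$. As long as the accepted parameter has been $s$,

$$\bar g_k:=\nabla_{\eta/s}f(x_k)=\frac U4\Big(1-\frac\mu s\Big)^k\big(e_1+(-1)^ke_2\big),\qquad\langle Q\bar g_k,\bar g_k\rangle=s\|\bar g_k\|^2.$$

Both $\nabla f(x_k)$ and the vector $g$ of any trial are within $\rho/5$ of $\bar g_k$. In particular $\|\nabla f(x_0)\|\le U$. Moreover,

$$\frac{\sigma\,[f(x_k)-f(x_k-g/\sigma)]}{\|g\|^2}=\frac{\langle\nabla f(x_k),g\rangle}{\|g\|^2}-\frac s{2\sigma}\cdot\frac{\langle Qg,g\rangle}{s\|g\|^2}.$$

Since $\|Q\|\le2s$, there is an absolute $C_1\ge2$ such that the two quotients involving $g$ on the right lie in $[0.95,1.05]$ whenever $\|\bar g_k\|\ge C_1\rho$. In that case (6) fails for $\sigma\le s/2$ and holds for $\sigma=s$. Using $1-\mu/s\ge e^{-2\mu/s}$, one obtains $T\ge\frac\kappa8\log_+(U/(4C_1\rho))$.

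The larger of the two counts has the required order, because $\log(4C_1\rho)=\mathcal O(\rho)$. □

### 4.2 Convex functions

As in the examples of Cartis, Gould and Toint [1], the iterates are prescribed first and a function is then fitted to them. The fitting uses a form of the interpolation conditions of Taylor, Hendrickx and Glineur [12], obtained by smoothing a maximum of affine functions (compare [7]).

In a finite family of affine functions, a member $\ell$ is said to *dominate at $x$* if

$$\ell(x)-\ell'(x)\ge\|\nabla\ell-\nabla\ell'\|^2/\rho\quad\text{for every member }\ell'.$$

**Lemma 4** *The function*

$$F(x)=\min_y\Big\{\max_\ell\big[\ell(y)+\|\nabla\ell\|^2/\rho\big]+\frac\rho4\|y-x\|^2\Big\}$$

*is convex, has a $(\rho/2)$-Lipschitz gradient, and satisfies $F\ge\ell$ for every member $\ell$. If $\ell$ dominates at $x$, then $F(x)=\ell(x)$ and $\nabla F(x)=\nabla\ell$.*

*Proof* The first two properties hold because $F$ is a Moreau envelope. Young's inequality gives $\ell(y)+\|\nabla\ell\|^2/\rho+\frac\rho4\|y-x\|^2\ge\ell(x)$, so $F\ge\ell$. If $\ell$ dominates at $x$, then it attains the inner maximum at $y=x-2\nabla\ell/\rho$. This $y$ shows that $F(x)\le\ell(x)$. Thus $x$ minimizes $F-\ell$, and the gradients agree. □

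Let $n\ge5$, and let $d$ be the largest power of two with $2d<n$. Then $n\le4d$, so that

$$\eta\le\tfrac15,\qquad1/\sqrt{2d}\le4\eta.\tag{9}$$

Let $\mathcal P$ be the space of vectors with $[x]_i=[x]_{d+i}$ for $i\le d$ and $[x]_i=0$ for $i>2d$. A Hadamard matrix of order $d$ provides an orthonormal basis $q_*,q_0,\dots,q_{d-2}$ of $\mathcal P$ whose first $2d$ entries are all $\pm1/\sqrt{2d}$, those of $q_*$ being negative.

Consider an affine function $A$ with gradient $a\in\mathcal P$, a vector $p\in\mathcal P$ and a number $\tau\ge1$ such that

$$0\le\beta_i:=[p-a]_i\le\frac{\rho}{128\tau\sqrt{2d}}\quad(i\le d),\qquad m:=\max\{\|a\|,\|p\|\}\le\frac\rho{50}.\tag{10}$$

The *block* $(A,p,\tau)$ consists of $A$ and the affine functions

$$A^{i,\pm}(x)=A(x)+\beta_i\big(\pm4([x]_i-[x]_{d+i})-3\eta/\tau\big),\qquad i=1,\dots,d.$$

The number $m$ is its *size*. The zero function forms a block of size zero. In a union of blocks, $(A,p,\tau)$ *leads* at $x\in\mathcal P$ if $A(x)\ge A'(x)+10\max\{m,m'\}$ for every other block $(A',p',\tau')$, where $m'$ is the size of that block.

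The next lemma shows that a leading block has true gradient $a$ but presents the gradient $p$ to the trial with $\sigma=\tau$.

**Lemma 5** *Let $F$ be obtained by Lemma 4 from a union of blocks. If $(A,p,\tau)$ leads at $x\in\mathcal P$, then $F(x)=A(x)$, $\nabla F(x)=a$ and*

$$\nabla_{\eta/\sigma}F(x)=\begin{cases}a+(4-3\sigma/\tau)(p-a),&1\le\sigma\le\tau,\\a,&\sigma\ge2\tau.\end{cases}$$

*Proof* Let $h=\eta/\sigma$ and $\bar h=\eta/\tau$, and let $y$ be $x$ or one of the points $x+he_j$. Since $\sqrt2\beta_i\le\|p-a\|\le2m$, all gradients in a block of size $m$ have norm at most $9m$.

Consider another block and put $\bar m=\max\{m,m'\}$. Its members are at most $A'(x)+9\bar m/5$ at $y$, whereas $A(y)\ge A(x)-\bar m/5$. The difference is at least $8\bar m\ge(18\bar m)^2/\rho$. It therefore suffices to find a member that dominates at $y$ within the leading block.

By (9) and (10),

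$$\|\nabla A^{i,\pm}-a\|^2/\rho=32\beta_i^2/\rho\le\beta_i\bar h.$$

If $y=x$, or $j>2d$, or $h\le\bar h/2$, then $A(y)-A^{i,\pm}(y)\ge\beta_i\bar h$ for all $i$, so $A$ dominates.

Now let $h\ge\bar h$ and $j=i\le d$. At $y$, the member $A^{i,+}$ exceeds

- $A$ by $\beta_i(4h-3\bar h)\ge\beta_i\bar h$;
- $A^{i',\pm}$, for $i'\ne i$, by at least $(\beta_i+\beta_{i'})\bar h$;
- $A^{i,-}$ by at least $8\beta_i\bar h$.

The corresponding squared differences of gradients are $32\beta_i^2$, $32(\beta_i^2+\beta_{i'}^2)$ and $128\beta_i^2$. Thus $A^{i,+}$ dominates. For $j=d+i$ the same holds for $A^{i,-}$. Lemma 4 now gives the stated formulas. □

The first convex example shows that the factor $\rho$ in Theorem 2 is necessary. A large hidden gradient lets the method travel to a distance of order $\rho R_0$ from its starting point, and it then continues with steps of length of order $\epsilon/L$.

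**Theorem 5** *Let $n\ge5$ and $\rho\ge C$. For the basic variant the following hold.*

*(a) If $LR/\epsilon\ge\rho^2$, there are a convex $f$ satisfying A1, a minimizer $x^*$ and a point $x_0$ with $R_0\le R$ and $T(\epsilon)\ge c\rho LR\epsilon^{-1}$.*

*(b) If $L\Delta/\epsilon^2\ge\rho^3$, there are a convex $f$ satisfying A1 and A2 and a point $x_0$ with $\delta_0\le\Delta$ and $T(\epsilon)\ge cL\Delta\epsilon^{-2}$.*

*Proof* Let $G=\rho/128$ and $r\ge4G$, and let $\tau$ be a power of two in $(\rho/1024,\rho/512]$. Put

$$a_1=Gq_*-q_0,\qquad a_2=q_*+q_0,\qquad A_i(x)=\langle a_i,x\rangle.$$

Build $F$ from the zero block and the blocks $(A_1,-q_0,1)$ and $(A_2,-a_2,\tau)$, which satisfy (10). Let $N=\lfloor((G-1)r-G^2/4)/2\rfloor$. For large $\rho$ one has $N\ge Gr/3$. Define

$$f(x)=F(x)+\frac\rho8\big(A_2(x)-r-N\big)_+^2,\qquad x_0=rq_*.$$

This function is convex and nonnegative, and it satisfies A1. The entries of $a_2$ are nonpositive. Hence the last term affects neither values, gradients nor forward differences at points with $A_2(x)\le r+N$.

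The zero block leads at $x^*=-Gq_*$, so $f(x^*)=0$. The first block leads at $x_0$. Thus

$$\delta_0=Gr,\qquad R_0^2=(r+G)^2+8Gr\le4r^2.$$

*First phase.* At $x_k=rq_*+kq_0$, $0\le k\le N$, one has $A_1=Gr-k$, $A_2=r+k$ and $A_1-A_2\ge G^2/4$. So the first block leads, and the trial $\sigma=1$ gives $g=-q_0$. For $k<N$ it produces $x_{k+1}$, decreases $f$ by $1$ and is accepted.

*Transition.* At $x_N$ the same trial is rejected, because the last term of $f$ equals $\rho/8>1$ at the trial point and $F\ge A_1$. The trial $\sigma=2$ gives $g=a_1$ and the point $z_0=x_N-a_1/2$. This step lowers $A_1$ by $(G^2+1)/2$ and $A_2$ by $(G-1)/2$. Since $A_1-A_2<G^2/4+2$ at $x_N$, it follows that $A_2-A_1\ge G^2/5$ and $A_2\ge N$ at $z_0$. So the second block leads there. The decrease in $f$ is at least $G^2/4\ge\|a_1\|^2/16$, and the trial is accepted.

*Second phase.* Let $z_k=z_0-ka_2/(2\tau)$. Each step lowers $A_2$ by $1/\tau$ and $A_1$ by more. The second block therefore leads at $z_k$ for $k\le\tau(N-15)$. By Lemma 5, every trial with $\sigma\le\tau$ at such a point gives a negative multiple of $\nabla f(z_k)=a_2$ and is rejected. The trial $\sigma=2\tau$ gives $g=a_2$ and produces $z_{k+1}$. For $k<\tau(N-15)$ it is accepted, and the next iteration starts with $\sigma=\tau$.

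All gradients along this trajectory have norm greater than $1$. Hence $T\ge\tau(N-15)\ge c\rho Gr$. Taking $r=R/2$ proves (a), and taking $r=\Delta/G$ proves (b). □

The second convex example shows that the logarithm in Theorem 1 is necessary. The method is made to cross the sublevel set once for each of many values of $\sigma$.

**Theorem 6** *Let $n\ge9$ and $\rho\ge C$, and let $LD/\epsilon$ be sufficiently large in terms of $n$ and $\rho$. There are $f$ and $x_0$ satisfying A1 and A4, with $D_0\le D$, for which the basic variant has*

$$T(\epsilon)\ge c\min\{n,\log\rho\}\,LD\epsilon^{-1}.$$

*Proof* Let $J=\min\{d-3,\lfloor\frac13\log_2\rho\rfloor\}$, so that $J\ge c\min\{n,\log\rho\}$. For $j=1,\dots,J$ put

$$\tau_j=2^{j-1},\qquad t=\frac{256}\rho,\qquad\Gamma=\frac1t\Big(\frac{11}{24}+t^2\tau_J^2\Big),\qquad G_j=\frac\Gamma{\tau_j},\qquad E_j=\frac{G_j^2}{\tau_j}.$$

Since $\tau_J\le\rho^{1/3}$, for large $\rho$ one has

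$$t\le1,\qquad\Gamma t\le\tfrac12,\qquad G_j\ge30\tau_j,\qquad12\tau_J^2\le\rho.\tag{11}$$

Define

$$u_j=2q_*+q_j,\qquad v_j=2q_{j+1}-q_j-q_{j-1},\qquad a_j=G_ju_j,\qquad p_j=-\tau_jt\,v_j.$$

Let $N$ be a large even integer. In this proof $\mathcal O(\cdot)$ refers to $N\to\infty$ with $n$ and $\rho$ fixed.

*The intended iterates.* For $0\le k\le N$ set

$$y_{1,0}=Nt(q_0+2q_1),\qquad y_{j,k}=y_{j,0}+kt\,v_j,\qquad y_{j+1,0}=y_{j,N}-\frac{a_j}{2\tau_j}\quad(j<J).$$

Then

$$y_{j,k}=Nt(q_{j-1}+2q_j)+kt\,v_j+\mathcal O(1).\tag{12}$$

Let $w_{j,k}=(-1)^{j-1}/(3\tau_j)$ for even $k$ and $w_{j,k}=2(-1)^j/(3\tau_j)$ for odd $k$. The iterates will be the points $x_{j,k}=y_{j,k}+w_{j,k}e_n$ in lexicographic order.

*The function.* Let $A_j(x)=\langle a_j,x\rangle+b_j$, where $b_1=0$ and $b_{j+1}$ is determined by

$$(A_j-A_{j+1})(y_{j,N})=\tfrac34E_j.\tag{13}$$

By (12) and $G_j=2G_{j+1}$, all $b_j$ are $\mathcal O(1)$. Since $\|a_j\|^2=5G_j^2$ and $\langle a_j,a_{j+1}\rangle=2G_j^2$,

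$$(A_{j+1}-A_j)(y_{j+1,0})=\tfrac34E_j.\tag{14}$$

The entries of $p_j-a_j$ lie in $[0,4G_j/\sqrt{2d}]$, and $4G_j\tau_j=4\Gamma\le\rho/128$. So $(A_j,p_j,\tau_j)$ satisfies (10), with size $\sqrt5G_j$. Build $F$ from these $J$ blocks and the zero block.

Let $\psi(w)=\rho w^2/4$ for $|w|\le2/\rho$ and $\psi(w)=|w|-1/\rho$ otherwise. Set

$$Z=\operatorname{conv}\{x_{j,k}\}+[0,\eta]^n,\qquad f(x)=F(x)+\psi([x]_n)+\frac\rho4\operatorname{dist}(x,Z)^2.$$

This function is convex. It satisfies A1 because $F$ does not depend on $[x]_n$. Its last term vanishes at all $x_{j,k}$ and at their sample points.

*Block $j$ leads at $y_{j,k}$.* Along $v_j$, the difference $A_j-A_{j+1}$ decreases and $A_j-A_{j-1}$ increases. By (13) and (14), these differences are at least $\frac34E_j$ and $\frac34E_{j-1}$ at $y_{j,k}$, whenever the neighbouring blocks exist. This is enough, since (11) gives $\frac34E_i\ge10\sqrt5G_i$ for all $i$. By (12), $A_j(y_{j,k})\ge G_jNt-\mathcal O(1)$, whereas $A_i(y_{j,k})=\mathcal O(1)$ for $|i-j|\ge2$. This settles the remaining blocks, including the zero block, for large $N$.

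In particular, $\nabla f(x_{j,k})=a_j+\operatorname{sign}(w_{j,k})e_n$ has norm greater than $1$. Also, for $\sigma\ge\tau_j$ one has $\eta/\sigma\le1/(6\tau_j)$ and $1/(6\tau_j)\ge2/\rho$. The forward difference of $\psi$ at $w_{j,k}$ then equals $\operatorname{sign}(w_{j,k})$.

*The trials at $x_{j,k}$.* Suppose inductively that the iteration at $x_{j,k}$ starts with $\sigma=\max\{\tau_j/2,1\}$. There are four cases.

**Case I** $\sigma=\tau_j/2$ and $j\ge2$.

By Lemma 5, $g=\frac52p_j-\frac32a_j+\zeta e_n$ with $|\zeta|\le1$. Hence $\langle\nabla f(x_{j,k}),g\rangle\le\frac52\Gamma t-\frac{15}2G_j^2+1<0$, and the trial is rejected.

**Case II** $\sigma=\tau_j$ and $k<N$.

Here $g=p_j+\operatorname{sign}(w_{j,k})e_n$, and the trial point is $x_{j,k+1}$. The step lowers $A_j$ by $G_jt$ and raises $\psi$ by at most $1/(3\tau_j)$, with equality for even $k$. It is accepted because

$$G_jt-\frac1{3\tau_j}=\frac{1+8t^2\tau_J^2}{8\tau_j}\ge\frac{1+6t^2\tau_j^2}{8\tau_j}=\frac{\|g\|^2}{8\tau_j}.\tag{15}$$

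**Case III** $\sigma=\tau_j$, $k=N$ and $j<J$.

The function $\langle u_{j+1},\cdot\rangle$ attains its maximum over $Z$ at $x_{j,N}$. Indeed, it is $\mathcal O(1)$ at the points $x_{i,k}$ with $i<j$, it increases by $2t$ at each step from $x_{j,0}$ to $x_{j,N}$, and it does not increase at any later step. It is also nonpositive on $[0,\eta]^n$.

The vector $g$ is as in Case II, so the trial point exceeds this maximum by $2t$. Its distance from $Z$ is therefore at least $2t/\sqrt5$. As $N$ is even and $F\ge A_j$, it follows from (15) and (11) that the decrease in $f$ is at most

$$\frac{1+8t^2\tau_J^2}{8\tau_j}-\frac{\rho t^2}5<\frac1{8\tau_j}.$$

The trial is rejected.

**Case IV** $\sigma=2\tau_j$, $k=N$ and $j<J$.

Now $g=a_j+\operatorname{sign}(w_{j,N})e_n$, and the trial point is $x_{j+1,0}$. The step lowers $A_{j+1}$ by $E_j$. By (13), the decrease in $f$ is

$$\frac74E_j+\frac1{6\tau_j}\ge\frac{5G_j^2+1}{16\tau_j}=\frac{\|g\|^2}{8\sigma}.$$

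The trial is accepted with parameter $\tau_{j+1}$.

These cases complete the induction. Started at $x_0=x_{1,0}$, the method therefore has $T\ge JN$.

*The sublevel set.* Since $F\ge0$, $\psi\ge0$ and $f(x_0)=\mathcal O(N)$, the initial sublevel set lies within distance $\mathcal O(\sqrt N)$ of $Z$. By (12), $Z$ lies in a ball of radius $\sqrt5Nt+\mathcal O(1)$. So A4 holds, with $D_0\le5Nt$ for large $N$. Take for $N$ the largest even integer not exceeding $D/(5t)$. Then $T\ge cJ\rho D$. □

### 4.3 Evaluation complexity

Together, the preceding results determine the worst-case number of evaluations.

**Theorem 7** *Let $n\ge5$ and $\rho\ge C$, and let $\epsilon$ be sufficiently small in terms of the other data. For the basic variant, the supremum of $FE(\epsilon)$ over the indicated problems satisfying A1 is, up to absolute constant factors,*

$$\begin{cases}nL\Delta\epsilon^{-2},&\text{under A2 with }\delta_0\le\Delta,\\ nLD\epsilon^{-1}\log\rho,&\text{under A4 with }D_0\le D,\text{ provided }n\ge\log\rho,\\ n\rho LR\epsilon^{-1},&\text{for convex }f\text{ with a minimizer and }R_0\le R,\\ n\kappa\big(\rho+\log(U/\epsilon)\big),&\text{under A5 with }\|\nabla f(x_0)\|\le U,\text{ provided }\kappa\ge C.\end{cases}$$

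*Proof* Combine (4) with Theorems 1 and 2 for the upper bounds, and with Theorems 4–6 for the lower bounds. For small $\epsilon$, the term $\log_2(S/\sigma_0)=\log_2(20\rho)$ in (4) is absorbed in each case. □

## 5 A randomized variant

By Theorem 3, replacing forward differences with another fixed linear formula does not remove the term $\kappa\rho$. The following modification does.

**Algorithm 2** Proceed as in Algorithm 1, with deterministic rules for $B_k$ and $x^+$. After choosing $B_k$, draw $\xi_k\in\{-1,1\}$ uniformly and independently of the past. Use $g=\nabla_{\xi_kh}f(x_k)$ in all trials of iteration $k$.

Its analysis rests on the familiar fact that the backward and forward differences of a convex function enclose its derivative.

**Theorem 8** *Suppose that A1 and A3 hold, together with A4 or A5. Then Algorithm 2 satisfies (4) and*

$$\mathbb E[T(\epsilon)]\le\begin{cases}2KD_0\epsilon^{-1},&\text{under A4},\\[2pt]\dfrac K\mu\Big(\dfrac12+\log_+\dfrac{\|\nabla f(x_0)\|}\epsilon\Big),&\text{under A5}.\end{cases}$$

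*Proof* Lemma 1 applies to every realization. Condition on the history before an iteration $k<T(\epsilon)$. Let $g^+$ and $g^-$ be the vectors that would be accepted for $\xi_k=1$ and $\xi_k=-1$. Their difference stepsizes need not be equal, but convexity still gives

$$[g^-]_j\le[\nabla f(x_k)]_j\le[g^+]_j,\qquad j=1,\dots,n.$$

Hence $\|\nabla f(x_k)\|^2\le\|g^+\|^2+\|g^-\|^2$. By (3),

$$\mathbb E_k[\delta_k-\delta_{k+1}]\ge\frac\gamma{2S}\big(\|g^+\|^2+\|g^-\|^2\big)\ge\frac{\|\nabla f(x_k)\|^2}K.$$

Apply Lemma 3 with $\omega(t)=\max\{\epsilon^2,t^2/D_0^2\}$ under A4 and with $\omega(t)=\max\{\epsilon^2,2\mu t\}$ under A5. The integrals are at most $2D_0/\epsilon$ and $[1+\log_+(2\mu\delta_0/\epsilon^2)]/(2\mu)$, respectively. In the second case, use $2\mu\delta_0\le\|\nabla f(x_0)\|^2$. □

**Remark 2** For fixed $h$, the mean of the random formula is the central difference, to which Theorem 3 applies. The gain is therefore not explained by a smaller bias. It arises because a convex function cannot hide its gradient from both sides at once. The same iteration bounds hold deterministically if both searches are run, the better point is kept, and $\sigma_k$ is updated with the larger accepted parameter. This doubles the upper bound in (4).

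## 6 Conclusion

The quadratic dependence on $L$ in the analysis of DFQRM is partly an artifact and partly real. For the basic variant, in the parameter ranges of Theorem 7, the loss caused by $\rho=L/\sigma_{\min}$ is a constant factor for nonconvex problems, a factor $\log\rho$ or $\rho$ for convex problems according to how the starting point is measured, and an additive $n\kappa\rho$ evaluations for strongly convex problems. A random sign in the differences removes the logarithmic factor and the additive term in expectation.

The examples rely on exact cancellations, so they describe the worst case in exact arithmetic rather than typical behaviour. Three questions are left open: the sharp factor under A4 when $n$ is fixed and $\rho\to\infty$, the worst case for a particular quasi-Newton choice of $B_k$, and whether the random sign also improves the bound in terms of $R_0$.
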